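# A Short Proof of the Solver-Call Bound for Bi-Objective Representative Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A representative set consists of $k$ Pareto optimal solutions that cover the Pareto front with the smallest possible radius. For two integer-valued objectives bounded from below, and the Manhattan distance, Demirović and Schwind (2020) showed that one can be computed with $\mathcal{O}(k\log R_{UB})$ solver calls. Here $R_{UB}$ is the diameter of the front divided by $k$ and rounded down. We give a short, self-contained proof. It rests on one observation: a single solver call turns a bound on the *difference* of the objectives into a bound on *one* objective that selects the same Pareto optimal points. This observation and its mirror image replace the search and filtering routines of the original construction. We also recover the extension to rational objectives on finite problems, membership of the decision problem in $\mathsf{P}^{\mathsf{NP}}$, and polynomial-time solvability for linear programs whose objectives are bounded from below.

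## Introduction

Many decisions are judged by two criteria at once, such as the cost and the duration of a schedule. The best compromises form the *Pareto front*, which can be too large to compute or to inspect. A *representative set* summarises the front by $k$ of its points, chosen so that the largest distance from a point of the front to its nearest representative is as small as possible (Sayin 2000; Schwind et al. 2016).

Demirović and Schwind (2020, Proposition 5) showed that, under the Manhattan distance, such a set can be found without enumerating the front. Their procedure covers the front greedily for a fixed radius and performs a dichotomic search on that radius. The difficulty is that a solver ranges over all solutions, whereas the greedy method must move among Pareto optimal ones only.

They overcome this with three routines. The first selects a representative through three chained optimisation problems. The second runs the first again and adds constraints that discard the covered part of the front. The third finds an extreme point of the restricted problem. Correctness thus depends on tracking the fronts of a sequence of modified problems. This suggests two questions:

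1. Can a single fact about dominance replace these routines?
2. Can the procedure work on the original front throughout?

We answer both positively. Split *all* solutions, dominated or not, by a line of slope one in the objective space. The best value of one objective on one side of the line identifies exactly the Pareto optimal points on the other side (Proposition 3). The two points of the front adjacent to the line then follow from two symmetric formulas, and the greedy method needs nothing else.

The outer scheme and the asymptotic bound are those of the original paper. The simplification is that the three-stage search and the filtering disappear, along with any reasoning about modified problems. Counting single-objective calls in the routines as written there, a greedy round uses twelve. Ours uses six.

After discussing related work and fixing notation, we solve the problem assuming access to neighbours on the front. We then obtain these neighbours from a solver.

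## Related Work

The closest work is (Demirović and Schwind 2020), and we know of no other proof of its bound. Algorithms 1 and 2 below follow its greedy and dichotomic scheme. Our bound $b$ is its $y_{bound}$, and our formula for $next$ is its Eqs. 3–5 with one constraint deleted. What we add is the exact characterisation behind that formula, and the observation that it suffices, by symmetry, for the whole procedure. No result of that paper is assumed.

For an explicitly given front, (Vaz et al. 2015) solves the problem by dynamic programming. The isometry between a bi-objective front and a subset of the real line is known; see (Vaz et al. 2015; Boehmer and Wittmann 2025), and (Emmerich 2026) for the coordinate used here. In (Cabello 2021), the same greedy method is applied to an explicit planar point set under the Euclidean distance. That paper finds the predecessor of a *vertical* line by taking a bound from the opposite side and then optimising lexicographically. Our formulas have the same two-stage shape.

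Lexicographic minimisation under a bound on one objective is the $\epsilon$-constraint method (Haimes, Lasdon, and Wismer 1971). A greedy alternation of two mirror-image subproblems is used for $\epsilon$-Pareto sets in (Diakonikolas and Yannakakis 2009). For linear programs we intersect the front with equally spaced parallel lines, as in (Das and Dennis 1998). The link between equal spacing and coverage is studied in (Kidd, Lusby, and Larsen 2020).

## Preliminaries

Let $C^*$ be a nonempty set of solutions, described by constraints, with objectives $f_x,f_y:C^*\to\mathbb{Q}$ to be minimised. Write $p_x=f_x(p)$ and $p_y=f_y(p)$. A solution $p$ *strictly dominates* $q$ if $p_x\le q_x$ and $p_y\le q_y$, with at least one inequality strict. The Pareto front $PF$ consists of the solutions that no solution strictly dominates. Solutions with equal objective values count as one *point*.

Except in Proposition 6, we assume the following.

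> **(A)** Either $C^*$ is finite, or both objectives are integer-valued and bounded from below.

Then $PF$ is finite and nonempty, and each objective attains its minimum on every nonempty set of solutions.

Let $dist(p,q)=|p_x-q_x|+|p_y-q_y|$. The *radius* of a nonempty set $S\subseteq PF$ is
$$\Omega(S)=\max_{q\in PF}\,\min_{p\in S}\,dist(p,q).$$
Given $k\ge1$, a *$k$-representative set* is a $k$-point subset of $PF$ of minimum radius. We write $R^*$ for the minimum radius of a set of at most $k$ points.

A *solver call* minimises $f_x$ or $f_y$ over the solutions satisfying at most two extra linear inequalities, strict or not, in $f_x$ and $f_y$. It returns a minimiser or reports that there is none. The original procedure uses calls of the same kind. We write $\operatorname{lexmin}_{xy}$ for minimising $f_x$ and breaking ties by $f_y$, and $\operatorname{lexmin}_{yx}$ for the reverse. Each takes two calls and returns $\bot$ on an empty set.

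The *position* of any solution $p$ is $t(p)=p_x-p_y$. If $p,q\in PF$ and $p_x\le q_x$, then $p_y\ge q_y$, since otherwise $p$ would strictly dominate $q$. Hence
$$dist(p,q)=t(q)-t(p). \tag{1}$$
So the front is ordered in the same way by increasing $t$, by increasing $f_x$ and by decreasing $f_y$. Its ends are $p^{min}=\operatorname{lexmin}_{xy}C^*$ and $p^{max}=\operatorname{lexmin}_{yx}C^*$. We put $D=dist(p^{min},p^{max})$ and $R_{UB}=\lfloor D/k\rfloor$.

A *resolution* is a number $\delta>0$ such that any two unequal distances between points of $PF$, including zero, differ by at least $\delta$. For integer-valued objectives, $\delta=1$ is a resolution.

## Computing a Representative Set When Neighbours Are Available

This section accesses the front only through its two ends and two helper methods:

- $last(s)$ is the point of $PF$ with the greatest position at most $s$.
- $next(s)$ is the point of $PF$ with the least position greater than $s$.

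Each returns $\bot$ if there is no such point. Algorithm 1 alternates between them. It takes the first uncovered point $u_i$ and covers it from as far along the front as possible.

**Algorithm 1:** $Sweep(R)$

```
input:  radius R ≥ 0
output: at most k points with radius ≤ R, or "fail"
1  u_1 ← p^min
2  for i = 1, ..., k do
3      c_i     ← last(t(u_i) + R)
4      u_{i+1} ← next(t(c_i) + R)
5      if u_{i+1} = ⊥ then return {c_1, ..., c_i}
6  return "fail"
```

**Proposition 1** *$Sweep(R)$ fails if and only if $R<R^*$. Otherwise it returns a set of radius at most $R$. Moreover, $R^*\le D/k$.*

*Proof.* The point $u_i$ is itself a candidate in line 3, so $t(u_i)\le t(c_i)\le t(u_i)+R$. By Eq. 1, $c_i$ is within $R$ of every point of $PF$ with position in $[t(u_i),\,t(c_i)+R]$, and $u_{i+1}$ is the first point beyond this interval. A returned set therefore has radius at most $R$, and then $R\ge R^*$.

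Suppose the run fails. If $q\in PF$ is within $R$ of $u_i$, where $i\le k$, then $t(q)\le t(c_i)$ by line 3. Hence $t(u_j)>t(q)+R$ for all $j>i$. Thus no point of $PF$ is within $R$ of two of the $k+1$ points $u_1,\dots,u_{k+1}$, and so $R<R^*$.

Taking $q=u_i$ also gives $t(u_{i+1})>t(u_i)+R$ for each $i\le k$. Failure therefore implies $D>kR$, so $Sweep(D/k)$ does not fail. ∎

Algorithm 2 searches for the radius and then fills the set up to $k$ points.

**Algorithm 2:** $Represent(k,\delta)$

```
input:  integer k ≥ 1, resolution δ
output: a k-representative set, or PF if |PF| < k
1  by dichotomic search, find the least j in {0, ..., ⌈D/(kδ)⌉}
       such that Sweep(jδ) does not fail
2  S ← Sweep(jδ);  q ← p^min
3  while |S| < k and q ≠ ⊥ do
4      S ← S ∪ {q};  q ← next(t(q))
5  return S
```

**Proposition 2** *Algorithm 2 is correct and uses the helper methods $\mathcal{O}(k\log(2+D/(k\delta)))$ times.*

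*Proof.* By Proposition 1, line 1 finds $j=\lceil R^*/\delta\rceil$, and the set in line 2 satisfies $R^*\le\Omega(S)\le j\delta<R^*+\delta$. Both $R^*$ and $\Omega(S)$ are distances between points of $PF$, so they are equal. Adding points cannot increase the radius.

There are $\mathcal{O}(\log(2+D/(k\delta)))$ sweeps, each using the helper methods at most $2k$ times. The final loop runs at most $k$ times, because every point it visits ends up in $S$. ∎

## Computing Neighbours in Constraint-Based Bi-Objective Optimisation

It remains to implement the helper methods. Fix $s$, and split all solutions into
$$L=\{p\in C^*\mid t(p)\le s\},\qquad U=\{p\in C^*\mid t(p)>s\}.$$
With $\min\emptyset=+\infty$, let
$$b=\min_{p\in L}p_y,\qquad a=\min_{p\in U}p_x .$$
These minima may be attained only by dominated solutions. The proof below does not need them to be Pareto optimal.

**Proposition 3** *A point $q\in PF$ lies in $U$ if and only if $q_y<b$, and lies in $L$ if and only if $q_x<a$. Consequently,*
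$$next(s)=\operatorname{lexmin}_{xy}\{p\in C^*\mid p_y<b\}, \tag{2}$$
$$last(s)=\operatorname{lexmin}_{yx}\{p\in C^*\mid p_x<a\}. \tag{3}$$

*Proof.* If $q_y<b$, then $q\notin L$ by the definition of $b$. Conversely, suppose $q\in U$ and $q_y\ge b$, and take $p\in L$ with $p_y=b$. Then
$$p_x=t(p)+p_y<t(q)+q_y=q_x,$$
so $p$ strictly dominates $q$, a contradiction.

The minimiser in Eq. 2 is Pareto optimal, since a solution strictly dominating it would obey the same bound and be lexicographically smaller. It is therefore the point of $PF\cap U$ with least $f_x$, which is $next(s)$. If the set in Eq. 2 is empty, so is $PF\cap U$.

We used only that positions in $L$ are smaller than positions in $U$. Exchanging the objectives negates all positions and so exchanges the roles of $L$ and $U$. This gives the statements about $a$. ∎

To illustrate, take the points $(2,4),(3,1),(4,1),(5,0)$ from an example in (Demirović and Schwind 2020), and let $s=2$. The first two form $L$ and the last two form $U$. Thus $b=1$ and $a=4$, the latter attained by the dominated point $(4,1)$. Eqs. 2 and 3 give $next(2)=(5,0)$ and $last(2)=(3,1)$.

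The main result now follows.

**Proposition 4** *Under (A), given a resolution $\delta$, a $k$-representative set can be computed with $\mathcal{O}(k\log(2+D/(k\delta)))$ solver calls. If $|PF|<k$, the whole front is returned. In particular, for integer-valued objectives bounded from below,*
$$\mathcal{O}(k\log(R_{UB}+2))$$
*solver calls suffice.*

*Proof.* The two ends of the front take four calls. By Proposition 3, each use of a helper method takes at most three. Apply Proposition 2, with $\delta=1$ in the integer case. ∎

This is the bound of (Demirović and Schwind 2020). The term $+2$ only keeps the logarithm positive when $R_{UB}\le1$.

The rational case needs no separate search method. Suppose a known $M\ge2$ bounds the absolute values of the numerators and denominators of all objective values of a finite problem. Distances then have denominators at most $M^4$, so $\delta=M^{-8}$ is a resolution. Since $D\le4M$, we obtain $\mathcal{O}(k\log M)$ calls.

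We next recover the two consequences drawn in the original paper. The first concerns a decision problem that is $\mathsf{NP}^{\mathsf{NP}}$-hard for an arbitrary number of objectives (Schwind et al. 2016). As usual, assignments are taken to have polynomial length, and feasibility and objective values to be computable in polynomial time.

**Definition 1 (DP2 (Schwind et al. 2016))** *The input is an optimisation problem and integers $\alpha$ and $k$, with $k$ polynomially bounded in the size of the problem. The question is whether some $S\subseteq PF$ has $|S|=k$ and $\Omega(S)\le\alpha$.*

**Proposition 5** *With at most two objectives, DP2 is in $\mathsf{P}^{\mathsf{NP}}$.*

*Proof.* A single objective can be duplicated, so assume there are two. Infeasible instances are rejected with one $\mathsf{NP}$ query, and instances with $\alpha<0$ are rejected at once.

Objective values have numerators and denominators bounded by some $M$ of polynomial length, so unequal values differ by at least $M^{-2}$. A solver call can thus be simulated with polynomially many $\mathsf{NP}$ queries: test feasibility, locate the optimum in an interval shorter than $M^{-2}$ by dichotomic search, and construct a solution with value in that interval bit by bit.

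The answer is positive exactly when $R^*\le\alpha$ and $|PF|\ge k$. One run of $Sweep(\alpha)$ tests the first condition. For the second, use $next$ to list the first $k$ points of the front, or all of them if there are fewer. If solutions with equal objective values are to be counted separately, ask the oracle whether $k$ distinct solutions have their values in this list. ∎

The second consequence concerns linear programs. There (A) generally fails, and a strict inequality may leave a minimum unattained. A direct argument avoids this and needs no search.

**Proposition 6** *Let $C^*$ be a nonempty rational polyhedron, and let $f_x,f_y$ be rational linear functions bounded from below on it. Then a $k$-representative set, or the single point of the front if $D=0$, can be computed from $k+4$ linear programs. The running time is polynomial in $k$ and the input size.*

*Proof.* Four linear programs give $p^{min}$ and $p^{max}$. Eq. 1 still holds, so all positions on the front lie in $I=[t(p^{min}),t(p^{max})]$.

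Let $s\in I$. By convexity some solution has position $s$. Let $p$ minimise $f_x$, or equivalently $f_y$, among such solutions. We claim that $p\in PF$.

Suppose $q$ strictly dominates $p$. Then $t(q)\ne s$ by the choice of $p$, and by symmetry we may assume $t(q)>s$. We have $p^{min}_x<q_x$, since equality would give $p^{min}_y\le q_y$ and hence $t(p^{min})\ge t(q)>s$. The segment from $p^{min}$ to $q$ contains a solution $r\neq q$ of position $s$. It satisfies $r_x<q_x\le p_x$, contradicting the choice of $p$.

By Eq. 1, the front is thus isometric to the interval $I$, which has length $D$. Covering $I$ from $k$ points requires radius at least $D/(2k)$, and the midpoints of its $k$ equal parts achieve this. Each midpoint takes one linear program of polynomial size, and linear programs are solvable in polynomial time (Khachiyan 1979). ∎

The abstract of (Demirović and Schwind 2020) mentions polynomial time for mixed-integer linear programs, whereas its body draws that conclusion for linear programs. We prove the latter. The former cannot hold as a bound on running time unless $\mathsf{P}=\mathsf{NP}$, since finding even one solution is then $\mathsf{NP}$-hard.

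## Conclusion

The solver-call bound for bi-objective representative sets follows from one dominance argument, applied in two symmetric ways, together with greedy covering on a line. The procedure never filters the problem, and it treats integer objectives and rational objectives on finite problems alike. We have not run experiments, so whether the shorter greedy round also saves time in practice remains to be tested.

## References

Boehmer, N., and Wittmann, M. T. 2025. Picking a representative set of solutions in multiobjective optimization: Axioms, algorithms, and experiments. arXiv:2511.10716.

Cabello, S. 2021. Faster distance-based representative skyline and $k$-center along Pareto front in the plane. arXiv:2012.15381.

Das, I., and Dennis, J. E. 1998. Normal-boundary intersection: A new method for generating the Pareto surface in nonlinear multicriteria optimization problems. *SIAM Journal on Optimization* 8(3):631–657.

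Demirović, E., and Schwind, N. 2020. Representative solutions for bi-objective optimisation. In *Proc. of the 34th AAAI Conference on Artificial Intelligence (AAAI'20)*.

Diakonikolas, I., and Yannakakis, M. 2009. Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM Journal on Computing* 39(4):1340–1371.

Emmerich, M. T. M. 2026. Exact dynamic programming for Solow–Polasky diversity subset selection on lines and staircases. arXiv:2604.26929.

Haimes, Y. Y.; Lasdon, L. S.; and Wismer, D. A. 1971. On a bicriterion formulation of the problems of integrated system identification and system optimization. *IEEE Transactions on Systems, Man, and Cybernetics* 1(3):296–297.

Khachiyan, L. G. 1979. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady* 20:191–194.

Kidd, M. P.; Lusby, R.; and Larsen, J. 2020. Equidistant representations: Connecting coverage and uniformity in discrete biobjective optimization. *Computers and Operations Research* 117:104872.

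Sayin, S. 2000. Measuring the quality of discrete representations of efficient sets in multiple objective mathematical programming. *Mathematical Programming* 87:543–560.

Schwind, N.; Okimoto, T.; Clement, M.; and Inoue, K. 2016. Representative solutions for multi-objective constraint optimization problems. In *Proc. of the 15th International Conference on Principles of Knowledge Representation and Reasoning (KR'16)*, 601–604.

Vaz, D.; Paquete, L.; Fonseca, C. M.; Klamroth, K.; and Stiglmayr, M. 2015. Representation of the non-dominated set in biobjective discrete optimization. *Computers and Operations Research* 63:172–186.
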